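# An Asymptotically Tight Size–Gap Trade-Off for Relaxations of the Simple Plant Location Problem with Many Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galli and Letchford showed how to separate the inequalities for the *Simple Plant Location Problem* (SPLP) that involve at most three clients. We study what happens when three is replaced by $k$. Suppose that there are $n$ clients and $m\ge n^3$ facilities, that $N\ge 6m^2$, and that $r=n/\ln N$ is large. We prove that the smallest worst-case integrality gap of a cost-independent linear or semidefinite relaxation of size $N$ is $\ln r\pm O(\ln\ln r)$. A linear relaxation made of $k$-client inequalities attains this value. For metric instances with $m\ge n^3$, we prove that any such relaxation that improves on the standard gap $1.463\ldots$ by a constant has size $2^{\Omega(n)}$.

**Keywords:** facility location; polyhedral combinatorics; extended formulations; semidefinite programming

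## 1 Introduction

An instance of the *Simple Plant Location Problem* (SPLP) has a set $I$ of $m$ facilities and a set $J$ of $n$ clients. Opening facility $i$ costs $f_i\ge0$, and serving client $j$ from it costs $c_{ij}\ge0$. One seeks the cheapest way to serve every client from an open facility. Balinski's formulation [2] is

$$\begin{aligned}
\min\quad & \textstyle\sum_{i\in I} f_iy_i+\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}\\
\text{s.t.}\quad & \textstyle\sum_{i\in I}x_{ij}=1 && (j\in J)\\
& x_{ij}\le y_i && (i\in I,\ j\in J)\\
& (x,y)\in\{0,1\}^{mn+m}.
\end{aligned}$$

We write $P(m,n)$ for the convex hull of its solutions.

The purpose of studying $P(m,n)$ is to obtain strong lower bounds from tractable relaxations. Galli and Letchford [18] obtained such a relaxation by separating all inequalities that involve three clients, and they suggested investigating other families. This raises a basic question. How strong can a relaxation of a given size be, and which inequalities should it contain?

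We answer this question, asymptotically and in the worst case, when facilities are plentiful. The *$k$-client closure* is the set of points that satisfy every valid inequality in which the $x$ variables of at most $k$ clients appear. Given a size $N\ge3$, put $r=n/\ln N$. Our results are as follows, the first two for $r$ above an absolute constant.

- If $m\ge n$ and $N\ge6m^2$, some $k$-client closure has a linear formulation of size at most $N$ and integrality gap at most $\ln r+\ln\ln r+5$ (Theorem 1).
- If $m\ge n^3$, **every** linear or semidefinite relaxation of size at most $N$ has gap at least $\ln r-O(\ln\ln r)$. When $\ln N\le n^{1/4}$, it is enough that $m\ge n$ (Theorem 2).
- For fixed $\varepsilon>0$ and $m\ge n^3$, every such relaxation whose gap on metric instances is below $1.463\ldots-\varepsilon$ has size $2^{\Omega(n)}$ (Theorem 3).

For example, if $m=n^3$ and $0<\delta<1$, the best gap available at size $2^{n^\delta}$ is $(1-\delta+o(1))\ln n$. In the metric case, Balinski's relaxation already has gap at most $1.463\ldots$ [22], and an exact formulation has size $2m3^n$. So any constant improvement costs as much as exactness, up to a constant factor in the exponent.

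The lower bounds need no complexity assumptions. They concern relaxations of $P(m,n)$, whose constraints do not depend on the costs.

Section 2 discusses earlier work, and Section 3 analyses the $k$-client closure. Section 4 develops a tool for lower bounds, which Section 5 applies. Section 6 contains some final remarks.

We use the following conventions. An instance is identified with its objective function $w$, and its optimal value is $\mathrm{OPT}(w)$. It is *metric* if the $c_{ij}$ are distances in a metric space.

A *relaxation of size $N$* is a set $Q\supseteq P(m,n)$ of the form
$$Q=\{\pi(X):X\in L,\ X\succeq0\},$$
where $L$ is an affine space of symmetric $N\times N$ matrices and $\pi$ is an affine map. It is *linear* if the matrices in $L$ are diagonal. By passing to slacks, one sees that this covers every bounded projection of a polyhedron with $N$ inequalities.

Put $z_Q(w)=\inf_Q w$. The *gap* of $Q$ on a class of instances is the least $\gamma\ge1$ such that $\mathrm{OPT}(w)\le\gamma z_Q(w)$ throughout the class, or $\infty$ if there is none. If no class is named, all instances are meant. Finally, $[t]=\{1,\dots,t\}$, and matrices carry the trace inner product and the Frobenius norm.

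## 2 Literature Review

Our question joins three lines of research, which we take in turn.

### 2.1 Inequalities and separation

Families of facets of $P(m,n)$ can be found in [12, 13, 14, 19]. Cho *et al.* [12, 13] described $P(m,n)$ completely for $n\le3$. Their results imply that the 1-client closure is Balinski's linear relaxation, and that the 3-client closure arises by adding one further family. Galli and Letchford [18] separate that family in $O(mn^3)$ time. Before their work, exact polynomial-time separation was available for odd cycle inequalities [10].

### 2.2 Worst-case gaps

With general costs, the SPLP contains set covering, and a greedy heuristic has ratio $O(\log n)$ [23]. Lund and Yannakakis [27] and Feige [16] proved logarithmic hardness of approximation. We borrow Feige's *partition systems*.

Cygan *et al.* [15] approximate set covering within $(1-\delta)\ln n+O(1)$ in time $2^{n^\delta}m^{O(1)}$. Chlamtáč *et al.* [11] obtain a similar trade-off by lift-and-project, after making the objective a constraint. The evidence that they cite for its optimality rests on the Projection Games Conjecture and the Exponential Time Hypothesis. Unconditional lower bounds are known for particular hierarchies applied to the covering formulation [1, 11].

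In the metric case, the relevant constant is the root $\alpha=1.463\ldots$ of
$$\alpha=1+2e^{-\alpha}.$$
Guha and Khuller [21] showed that it is a barrier to approximation, and we use their choice of costs. Hajiaghayi *et al.* [22], building on work by OpenAI, show that Balinski's relaxation has metric gap at most $\alpha$.

### 2.3 Extended formulations

Lower bounds for arbitrary formulations rest on the factorisation theorem of Yannakakis [30] and its semidefinite version [17, 20]. Approximate linear formulations have been studied for cliques [5, 6], vertex cover [4] and constraint satisfaction [25].

Lee *et al.* [26] obtained superpolynomial semidefinite bounds by replacing a matrix-valued function with a square of low degree. Exponential semidefinite bounds have appeared recently [24, 29, 31]. Section 4 belongs to this line of work, and we claim no priority for such bounds as a general tool. We give a short proof of a version that allows arbitrarily large alphabets. The truncation used there is a form of *pseudo-calibration* [3], which Brown-Cohen and Raghavendra [8] applied to linear extended formulations.

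To our knowledge, the trade-off between size and gap has not previously been determined for the SPLP, even for linear relaxations.

## 3 The $k$-Client Closure

Let $1\le k\le n$, and denote the $k$-client closure by $P_k(m,n)$. Deleting all but $k$ clients projects $P(m,n)$ onto $P(m,k)$. Hence a point lies in $P_k(m,n)$ exactly when each of these projections of it lies in $P(m,k)$.

**Lemma 1** *$P_k(m,n)$ is a linear relaxation of size at most $2m3^k\binom nk$.*

**Proof.** For each set $T$ of $k$ clients, form an acyclic digraph with nodes $(i,R)$, where $0\le i\le m$ and $R\subseteq T$. One arc from $(i-1,R)$ to $(i,R)$ means that facility $i$ is closed. For each $R'$ with $R\subseteq R'\subseteq T$, a further arc from $(i-1,R)$ to $(i,R')$ means that $i$ is open and serves $R'\setminus R$. There are $m(2^k+3^k)$ arcs.

Paths from $(0,\emptyset)$ to $(m,T)$ correspond to the integer points of $P(m,k)$. So $P(m,k)$ is a linear image of the polytope of unit flows. Take one flow for each $T$, and add equations that make their images agree. □

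The next proof combines rounding by exponential clocks (see [9]) with the idea, used in [15], of treating a small part of the instance exactly.

**Proposition 1** *The gap of $P_k(m,n)$ is at most $\ln(n/k)+2$.*

**Proof.** Let $(x^*,y^*)\in P_k(m,n)$. Put $F^*=\sum_if_iy^*_i$ and $C^*_j=\sum_ic_{ij}x^*_{ij}$. For each $i$, take an independent Poisson process of unit intensity on $[0,\ln(n/k)]\times[0,y_i^*]$, and regard the first coordinate as time. Open $i$ if its process has a point. The expected opening cost is at most $\ln(n/k)F^*$.

Client $j$ *sees* those points of process $i$ whose second coordinate is at most $x^*_{ij}$. The points that it sees arrive at total rate 1. Assign $j$ to the owner of the first one. It sees none with probability $k/n$, and the expected cost of this step is $(1-k/n)C^*_j$.

Split the unassigned clients into as few groups of size at most $k$ as possible. The expected number of groups is at most 2. The projection of $(x^*,y^*)$ onto a group $T$ lies in $P(m,|T|)$, so $T$ can be served at cost at most $F^*+\sum_{j\in T}C_j^*$. The expected total cost is therefore at most $(\ln(n/k)+2)F^*+\sum_jC^*_j$. □

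**Theorem 1** *Let $m\ge n$ and $N\ge6m^2$, and suppose that $r=n/\ln N$ exceeds a suitable absolute constant. Then, for some $k$, the closure $P_k(m,n)$ is a linear relaxation of size at most $N$ with gap at most $\ln r+\ln\ln r+5$.*

**Proof.** Put $u=\ln N/(4\ln r)$ and $k=\max\{1,\lfloor u\rfloor\}$. Then $n/k\le 2n/u=8r\ln r$, and Proposition 1 bounds the gap. If $u<1$, the size is at most $6mn\le N$. Otherwise it is at most
$$2m(3en/k)^k\le2m(12e\,r\ln r)^u\le2m\,r^{2u}=2m\sqrt N\le N.\qquad\square$$

## 4 A Tool for Lower Bounds

We will attach random labels to the facilities, and let the labels determine the costs. We show that a small relaxation cannot rule out a cheap solution, provided that each small part of that solution has a reasonably likely pattern of labels.

### 4.1 Factorising the slacks

The first lemma is the factorisation theorem [17, 20], with a rescaling in the spirit of Briët *et al.* [7].

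**Lemma 2** *Let $Q$ be a relaxation of size $N$. Let $\mathcal W$ be a set of instances and $\mathcal P$ a non-empty set of integer points of $P(m,n)$. Suppose that $w(p)\le C$ and $0\le\zeta(w)\le z_Q(w)$ for all $w\in\mathcal W$ and $p\in\mathcal P$. Then there are matrices $U(w),V(p)\succeq0$ such that*
$$w(p)-\zeta(w)=\langle U(w),V(p)\rangle,\qquad \operatorname{tr}U(w)\le C,\qquad \operatorname{tr}V(p)\le N+1 .$$

**Proof.** For each $p$, choose $X_p\in L$ with $X_p\succeq0$ and $\pi(X_p)=p$. Restrict $L$ to the matrices whose range lies in the sum of the ranges of the $X_p$, and view them as operators on that subspace. The average of the $X_p$ is now positive definite.

Choose a matrix of largest determinant in the convex hull of the $X_p$. After a congruence, we may assume that it is the identity, $\mathrm{Id}$. The derivative of $\ln\det$ in the direction $X_p-\mathrm{Id}$ is non-positive, so $\operatorname{tr}X_p\le N$.

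Now minimise $w(\pi(X))$ over the positive semidefinite matrices in the restricted space. This program is strictly feasible, and its value $z'$ is at least $z_Q(w)$. By duality, there is $U'\succeq0$ with $w(\pi(X))-z'=\langle U',X\rangle$ throughout that space. Put
$$U(w)=\operatorname{diag}(U',z'-\zeta(w)),\qquad V(p)=\operatorname{diag}(X_p,1).$$
The required identity holds, and $\operatorname{tr}U(w)=w(\pi(\mathrm{Id}))-\zeta(w)\le C$. □

### 4.2 Approximation by functions of low degree

Let $I_0$ be a set of facilities, divided into $t$ *blocks* of size $M=\ell h+1$, where $\ell$ and $h$ are positive integers. A *transversal* contains one facility from each block. Let $\Omega$ be a finite set of *labels*, and let $a\in\Omega^{I_0}$ be uniformly random.

We recall the Efron–Stein decomposition (see [28, Chapter 8]). For a scalar-valued or matrix-valued function $g$ of $a$, and for $T\subseteq I_0$, put
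$$g^{[T]}=\sum_{R\subseteq T}(-1)^{|T\setminus R|}\,\mathbb E[g\mid a_R].$$
These components are mutually orthogonal, and $\mathbb E[g\mid a_S]=\sum_{T\subseteq S}g^{[T]}$ for every $S$. We say that $g$ has *degree at most $u$* if it is a sum of functions of at most $u$ labels each. Equivalently, $g^{[T]}=0$ whenever $|T|>u$.

We need one matrix inequality.

**Lemma 3** *Let $G\succeq0$ be a random matrix with finitely many values, and let $D=\mathbb E[G^2]-(\mathbb EG)^2$. Then $D\succeq0$ and $\|D\|^2\le\frac13\mathbb E\|G^2\|^2$.*

**Proof.** For every fixed symmetric $B$, we have $\mathbb E[(G-B)^2]=D+(\mathbb EG-B)^2$. Taking $B=\mathbb EG$ shows that $D\succeq0$. Taking $B=\frac12D^{1/2}$ shows that
$$\operatorname{tr}D^2\le\mathbb E\operatorname{tr}\big(D(G-B)^2\big).$$

Let $D^{1/2}$ and $G$ have eigenvalues $\delta_i$ and $g_j$, with orthonormal eigenvectors $u_i$ and $v_j$. Then
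$$\operatorname{tr}\big(D(G-B)^2\big)=\sum_{i,j}\langle u_i,v_j\rangle^2\,\delta_i^2(g_j-\delta_i/2)^2 .$$
For $\delta,g\ge0$, we have $-\delta^2/2\le\delta(g-\delta/2)\le g^2/2$, and so $\delta^2(g-\delta/2)^2\le(\delta^4+g^4)/4$. Hence $\operatorname{tr}D^2\le\frac14\operatorname{tr}D^2+\frac14\mathbb E\operatorname{tr}G^4$, which gives the result. □

Lemma 3 lets us peel off squares one at a time, while the remainder shrinks geometrically.

**Lemma 4** *Suppose that $U(a)\succeq0$ and $\operatorname{tr}U(a)\le1$ for all $a$, and let $d\ge1$ be an integer. For each transversal $S$ there is a function $H_S(a_S)\succeq0$ of degree at most $2d$ such that, for a uniformly random transversal $S$,*
$$\mathbb E_S\,\mathbb E_a\big\|\mathbb E[U\mid a_S]-H_S(a_S)\big\|\le\varepsilon_1:=3^{-\ell/2}+2\ell h^{-d/2}.$$

**Proof.** Put $S_0=I_0$. For $s=1,\dots,\ell$, obtain $S_s$ from $S_{s-1}$ by deleting $h$ uniformly random facilities from each block, independently across blocks. Then $S=S_\ell$ is a uniformly random transversal. For a given chain of sets, define $U_0=U$ and
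$$G_s=U_{s-1}^{1/2},\qquad R_s=\mathbb E[G_s\mid a_{S_s}],\qquad U_s=\mathbb E[U_{s-1}\mid a_{S_s}]-R_s^2 .$$

Lemma 3, applied conditionally on $a_{S_s}$, gives $U_s\succeq0$ and $\mathbb E_a\|U_s\|^2\le\frac13\mathbb E_a\|U_{s-1}\|^2$. Since $\|U\|\le1$, it follows that $\mathbb E_a\|U_\ell\|\le3^{-\ell/2}$. We also have $\mathbb E_a\|G_s\|^2=\mathbb E_a\operatorname{tr}U_{s-1}\le1$. Telescoping gives
$$\mathbb E[U\mid a_S]=U_\ell+\sum_{s=1}^{\ell}\mathbb E[R_s^2\mid a_S].\tag{1}$$

Next, condition on $S_0,\dots,S_{s-1}$, which determine the function $G_s$. We claim that every $T\subseteq S_{s-1}$ satisfies
$$\Pr\big[T\subseteq S_s\text{ and }|T\cap S|>d\big]\le h^{-d}.\tag{2}$$
Consider one block. The $h$ facilities deleted at step $s$, together with the eventual survivor, form a set of size $h+1$. Given this set, the survivor is a uniformly random member of it.

Let $\xi=0$ if a member of $T$ is deleted from this block at step $s$. Otherwise, let $\xi=h+1$ if the survivor is in $T$, and $\xi=1$ if it is not. The conditional mean of $\xi$ is 1 if the set contains at most one member of $T$, and 0 otherwise. The blocks are independent, so the product of their variables $\xi$ has mean at most 1. On the event in (2), this product exceeds $h^d$. Markov's inequality proves the claim.

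Now $R_s=\sum_{T\subseteq S_s}G_s^{[T]}$. Let $\tilde R_s$ be the sum of those terms with $|T\cap S|\le d$. Averaging over both $a$ and the chain, orthogonality and (2) give
$$\mathbb E\|R_s-\tilde R_s\|^2\le h^{-d},\qquad \mathbb E\|\tilde R_s\|^2\le\mathbb E\|R_s\|^2\le1 .$$
Since $\|R_s^2-\tilde R_s^2\|\le\|R_s-\tilde R_s\|(\|R_s\|+\|\tilde R_s\|)$, the Cauchy–Schwarz inequality yields $\mathbb E\|R_s^2-\tilde R_s^2\|\le2h^{-d/2}$.

Each $\tilde R_s$ is symmetric, and each of its terms involves at most $d$ labels in $S$. Hence $\sum_s\mathbb E[\tilde R_s^2\mid a_S]$ is positive semidefinite and has degree at most $2d$. Let $H_S$ be its average over the chains that end in $S$. The bound follows from (1) and convexity of the norm. □

### 4.3 Planted solutions

For a transversal $S$, we regard $a_S$ as an element of $\Omega^t$ by listing it in block order. Let $1\le d\le t/2$, $\lambda\ge1$ and $C,Z>0$. Suppose that we are given the following.

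- **(A1)** A random $b\in\Omega^t$ such that, for each $B\subseteq[t]$ with $|B|\le2d$, no value of $b_B$ has probability above $(\lambda/|\Omega|)^{|B|}$.
- **(A2)** Instances $w_a$ in which each cost coefficient depends on at most one label.
- **(A3)** For each transversal $S$ and each possible value of $b$, an integer point $p(S,b)\in P(m,n)$. Its cost under $w_a$ is always at most $C$, and equals $C_0$ when $a_S=b$.
- **(A4)** A guarantee that $\mathrm{OPT}(w_a)\ge Z$ with probability at least $1-\eta$.

Put $\Lambda=(e\lambda t/d)^{2d}$ and $\varepsilon_2=\sum_{u=1}^{2d}(\lambda t/M)^{u/2}$.

**Proposition 2** *Under (A1)–(A4), if a relaxation of size $N$ has finite gap $\gamma$ on the instances $w_a$, then*
$$(1-\eta-\varepsilon_2)\,Z/\gamma\ \le\ C_0+(N+1)\,C\Lambda\varepsilon_1 .$$

**Proof.** Let $\zeta(a)=Z/\gamma$ if $\mathrm{OPT}(w_a)\ge Z$, and $\zeta(a)=0$ otherwise. Lemma 2 gives
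$$w_a(p(S,b))-\zeta(a)=\langle U(a),V(S,b)\rangle,\tag{3}$$
with $\operatorname{tr}U\le C$ and $\|V\|\le N+1$.

For a function $g$ of $a$, define
$$\Phi_{S,b}(g)=\sum_{T\subseteq S,\ |T|\le2d}g^{[T]}(b),$$
where $g^{[T]}(b)$ means the value at $a_S=b$. This map is linear and depends only on $\mathbb E[g\mid a_S]$. If that conditional expectation has degree at most $2d$, the map returns its value at $b$. By (A1) and the definition of $g^{[T]}$, every $S$ satisfies
$$\mathbb E_b\|\Phi_{S,b}(g)\|\le\sum_{u\le2d}\binom tu(2\lambda)^u\,\mathbb E_a\|g\|\le\Lambda\,\mathbb E_a\|g\|.\tag{4}$$

Fix $S$ and $b$, and apply $\Phi_{S,b}$ to (3). By (A2) and (A3),
$$C_0-\Phi_{S,b}(\zeta)=\langle\Phi_{S,b}(U),V(S,b)\rangle .$$
Apply Lemma 4 to $U/C$, and multiply the resulting functions by $C$ to obtain $H_S$. Then
$$\Phi_{S,b}(U)=H_S(b)+\Phi_{S,b}\big(\mathbb E[U\mid a_S]-H_S\big),$$
and $\langle H_S(b),V(S,b)\rangle\ge0$. Averaging over $b$ and an independent uniform $S$, and using (4), we get
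$$\mathbb E\,\Phi_{S,b}(\zeta)\le C_0+(N+1)C\Lambda\varepsilon_1 .$$

It remains to bound the left-hand side from below. The term with $T=\emptyset$ is $\mathbb E\zeta\ge(1-\eta)Z/\gamma$. For $1\le u\le2d$, there are at most $t^u$ terms with $|T|=u$, and a given $T$ of that size lies in $S$ with probability at most $M^{-u}$. By Cauchy–Schwarz, (A1) and orthogonality, the sum of these terms has expected absolute value at most
$$\Big(t^u\lambda^uM^{-u}\sum_{|T|=u}\mathbb E_a\big(\zeta^{[T]}\big)^2\Big)^{1/2}\le(\lambda t/M)^{u/2}\,Z/\gamma .$$
Summing over $u$ completes the proof. □

## 5 Lower Bounds

To match Theorem 1, we need instances that force a gap of about $K$ at size $N$, using only $e^KK^{O(1)}\ln N$ clients. We build them in Subsection 5.1, and choose their costs in Subsections 5.2 and 5.3.

### 5.1 The instances

Throughout this section, $K$ is an integer larger than a suitable absolute constant. We call $t$ *admissible* if it is a multiple of $K^{12}$ and $t\ge K^{300}$. No attempt is made to optimise the exponents. For admissible $t$, put
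$$d=t/K^{12},\quad \ell=\lceil d\ln t\rceil,\quad h=t,\quad \lambda=t^{1/20},\quad q=8K^5,\quad \Delta=\lceil5K^3\ln t\rceil .$$
The number of facilities in $I_0$ is then $m_0=tM\le t^3\ln t$.

We use two Chernoff bounds. If $X$ is a sum of independent 0–1 variables with mean $\mu$, then
$$\Pr[X\ge z]\le(e\mu/z)^z,\qquad \Pr[X\le(1-\delta)\mu]\le e^{-\delta^2\mu/2}.$$

First, we arrange the blocks in overlapping teams.

**Lemma 5** *Let $\nu=\ln\lambda/\ln q$. There is a list $\mathcal T$ of $\Delta t/K$ subsets of $[t]$ of size $K$, called* teams, *with the following properties. Each block belongs to exactly $\Delta$ teams, and each $B\subseteq[t]$ with $|B|\le2d$ meets at least $(\Delta-\nu)|B|$ teams.*

**Proof.** Take $\Delta$ independent uniformly random partitions of $[t]$ into sets of size $K$. Repeated sets count as different teams. Since $q\le K^6$, we have $\nu\ge2$ and $\Delta/\nu\le720K^3\ln K$. In particular, $2e\Delta K/\nu\le K^5$.

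Fix $B$ of size $u\le2d$. In each partition, place the members of $B$ one at a time. Call a placement a *repeat* if its team already contains a member of $B$. The number of teams that meet $B$ is $\Delta u$ minus the number of repeats.

Given the past, each placement is a repeat with probability at most $uK/(t-u)\le2uK/t$. By comparison with a binomial variable, the probability of at least $\nu u$ repeats is at most
$$\big(2e\Delta Ku/(\nu t)\big)^{\nu u}\le(K^5u/t)^{2u}.$$
There are at most $(et/u)^u$ sets of size $u$. So the total probability of failure is at most
$$\sum_{u=1}^{2d}(eK^{10}u/t)^u\le\sum_{u\ge1}(2e/K^2)^u<1.\qquad\square$$

Second, we need a partition system in the sense of Feige [16]. Let $\Pi$ be a set of $\lceil K^5e^K\rceil$ points, and call the elements of $[q]$ *symbols*.

**Lemma 6** *There are maps $\psi_\sigma:\Pi\to[K]$, one for each symbol $\sigma$, with the following property. For any $u\le K^2$, any distinct symbols $\sigma_1,\dots,\sigma_u$ and any $\kappa_1,\dots,\kappa_u\in[K]$, at least $(1-1/K)^{u+1}|\Pi|$ points $v$ satisfy $\psi_{\sigma_s}(v)\ne\kappa_s$ for all $s$.*

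**Proof.** Choose all values independently and uniformly. For a fixed choice of symbols and indices, the number of such points is binomial with mean
$$(1-1/K)^u|\Pi|\ge e^{-K-2}|\Pi|\ge K^5/e^2.$$
This choice therefore fails with probability at most $\exp(-K^3/(2e^2))$. There are at most $(qK+1)^{K^2}=\exp(O(K^2\ln K))$ choices. □

We can now say which facilities *cover* which clients. Let $\Omega=[q]^\Delta$, so that a label gives a facility one symbol for each team containing its block. Number the blocks in each team from 1 to $K$. The *core clients* are the pairs $(\tau,v)\in\mathcal T\times\Pi$. Their number $n_0=\Delta t|\Pi|/K$ satisfies
$$t\ln t\le n_0\le6K^7e^K\,t\ln t.\tag{5}$$

Suppose that a facility lies in the $\kappa$th block of team $\tau$ and has symbol $\sigma$ for $\tau$. It covers $(\tau,v)$ exactly when $\psi_\sigma(v)=\kappa$. A facility covers no core clients of teams that do not contain its block.

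To reach given values $m\ge m_0$ and $n\ge n_0$, we add facilities that cover no core clients, and clients that are covered by every facility.

The next lemma shows that random labels make covering expensive.

**Lemma 7** *With probability at least $1-1/t$, the following holds for every $F\subseteq I_0$, where $\theta=|F|/t$.*

*(a) If $\theta\le K-1$, then $F$ leaves some core client uncovered.*

*(b) $F$ leaves at least $(e^{-\theta}-3/K)n_0$ core clients uncovered.*

**Proof.** There is nothing to prove when $\theta>K$, so fix $F$ with $|F|\le Kt$. The *load* $u_\tau$ of a team is the number of facilities of $F$ in its blocks. The average load is $K\theta$. Call $\tau$ *spoiled* if $u_\tau\le K^2$ and two of these facilities have the same symbol for $\tau$.

Teams are spoiled independently, each with probability at most $K^4/(2q)=1/(16K)$. Hence the probability that at least $|\mathcal T|/K$ teams are spoiled is at most
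$$(e/16)^{|\mathcal T|/K}\le e^{-\Delta t/K^2}\le t^{-5Kt}.$$
There are at most $(m_0+1)^{Kt}\le t^{4Kt}$ choices of $F$. So, with probability at least $1-1/t$, every such $F$ spoils less than a fraction $1/K$ of the teams. Assume that this is so.

By Lemma 6, an unspoiled team with $u_\tau\le K^2$ has at least a fraction $(1-1/K)^{u_\tau+1}$ of its clients uncovered. If $\theta\le K-1$, the fraction of teams with load above $K^2$ is at most $1-1/K$. Some team is then unspoiled and has load at most $K^2$, which proves (a).

For (b), note that $(1-1/K)^{u_\tau+1}\le e^{-K}\le1/K$ when $u_\tau>K^2$. By convexity, the uncovered fraction of core clients is therefore at least $(1-1/K)^{K\theta+1}-2/K$. Since $(1-1/K)^{K-1}\ge1/e$, we have
$$(1-1/K)^{K\theta+1}\ge e^{-\theta}\big(1-(\theta+1)/K\big)\ge e^{-\theta}-1/K.\qquad\square$$

We now plant a cheap solution. Choose an independent uniform symbol $\sigma_\tau$ for each team. Let $b$ give each block the label formed by the symbols of its teams. By Lemma 5, if $|B|\le 2d$, each value of $b_B$ has probability at most
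$$q^{-(\Delta-\nu)|B|}=(\lambda/|\Omega|)^{|B|}.$$
Thus (A1) holds.

The point $p(S,b)$ opens the $t$ facilities in $S$. It assigns $(\tau,v)$ to the one in block number $\psi_{\sigma_\tau}(v)$ of $\tau$, and it assigns all other clients to the one in the first block of $I_0$. When $a_S=b$, every client is assigned to a facility that covers it.

**Lemma 8** *With these parameters and this distribution of $b$, suppose that (A2)–(A4) hold with $\eta=1/t$ and $C\le t^{d/40}C_0$. Then every relaxation of size $N\le t^{d/4}$ has gap at least $(1-1/K)Z/C_0$ on the instances $w_a$.*

**Proof.** Since $eK^{12}\le t^{1/20}$, we have $\Lambda\le t^{d/5}$. Also, $\varepsilon_1\le(2\ell+1)t^{-d/2}\le t^{2-d/2}$. Therefore
$$(N+1)C\Lambda\varepsilon_1\le2t^{2-d/40}C_0\le C_0/(2K).$$
Moreover, $\lambda t/M\le\lambda/d\le t^{-9/10}$, which gives $\eta+\varepsilon_2\le1/(2K)$. Now apply Proposition 2. □

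### 5.2 General costs

We come to our main result.

**Theorem 2** *Let $N\ge3$, and suppose that $r=n/\ln N$ exceeds a suitable absolute constant. Suppose also that either $m\ge n^3$, or $m\ge n$ and $\ln N\le n^{1/4}$. Then every relaxation of $P(m,n)$ of size at most $N$, whether linear or semidefinite, has gap at least*
$$\ln r-401\ln\ln r .$$

**Proof.** Put $K=\lfloor\ln r-400\ln\ln r\rfloor$. Let $t$ be the smallest admissible number with $t\ln t\ge4K^{12}\ln N$, so that $N\le t^{d/4}$. By minimality,
$$t\ln t\le\max\{300K^{300}\ln K,\ 8K^{12}\ln N\}\le K^{301}\ln N .$$

We check that the construction fits. By (5),
$$n_0\le6K^{308}e^K\ln N\le6(\ln r)^{-92}\,n\le n .$$
Also, $m_0\le(t\ln t)^3\le n^3$. If $\ln N\le n^{1/4}$, then $m_0\le(\ln n)^{903}n^{3/4}\le n$, since $n\ge r$ is large. In both cases, $m_0\le m$.

Let every facility cost 1. Put $c_{ij}=0$ if $i$ covers $j$, and $c_{ij}=Kt$ otherwise. Then (A2) holds, and (A3) holds with $C_0=t$ and $C=t(1+Kn_0)$. Since $d\ge K^{288}$, (5) gives $C\le t^{d/40}C_0$.

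On the event in Lemma 7, every solution either pays $Kt$ for some client or opens more than $(K-1)t$ facilities. So (A4) holds with $Z=(K-1)t$. By Lemma 8, the gap is at least
$$(1-1/K)(K-1)\ge K-2\ge\ln r-401\ln\ln r.\qquad\square$$

In particular, when $m=n$, every relaxation of polynomial size has gap at least $\ln n-O(\ln\ln n)$. By Proposition 1, Balinski's relaxation has gap at most $\ln n+2$.

### 5.3 Metric costs

The same covering relation, with different costs, deals with the metric case.

**Theorem 3** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all sufficiently large $n$ and all $m\ge n^3$. Every relaxation of $P(m,n)$ of size at most $2^{\delta n}$, whether linear or semidefinite, has gap at least $\alpha-\varepsilon$ on metric instances. This remains true for instances with equal opening costs and assignment costs in $\{1,3\}$.*

**Proof.** Fix a sufficiently large $K\ge7/\varepsilon$. Let $t$ be the largest admissible number with $n_0\le n$. The ratio between consecutive values of $n_0$ tends to 1, so $n_0\ge(1-1/K)n$ for large $n$. By (5), we have $m_0\le n^3$, and $t^{d/4}\ge2^{\delta n}$ with $\delta=1/(48K^{19}e^K)$.

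Let every facility cost $(\alpha-1)n/t$. Put $c_{ij}=1$ if $i$ covers $j$, and $c_{ij}=3$ otherwise. To extend this to a metric, place distinct facilities at distance 2 from each other, and do the same for distinct clients. Conditions (A2) and (A3) hold with $C_0=\alpha n$ and $C=(\alpha+2)n$.

On the event in Lemma 7, a solution that opens $\theta t$ facilities of $I_0$ costs at least
$$\big((\alpha-1)\theta+1+2e^{-\theta}-8/K\big)\,n .$$
Since $2e^{-\alpha}=\alpha-1$, this convex function of $\theta$ is smallest at $\theta=\alpha$. So (A4) holds with $Z=(\alpha^2-8/K)n$. By Lemma 8, the gap is at least
$$(1-1/K)\big(\alpha-8/(\alpha K)\big)\ge\alpha-7/K\ge\alpha-\varepsilon.\qquad\square$$

Together with Lemma 1 for $k=n$, this shows that the smallest exact linear or semidefinite formulation of $P(n^3,n)$ has size $2^{\Theta(n)}$.

## 6 Concluding Remarks

With more facilities, the lower bounds also hold for relaxations that are tailored to the assignment costs. Replace each $i\in I_0$ by one copy for each label, and let each copy cover according to its own label. Add $Z$ to the opening cost of every copy except the one with label $a_i$, and let $p(S,b)$ open the copies indicated by $b$. The assignment costs are now fixed. Conditions (A1)–(A4) persist, with $C$ increased by $tZ$, so Lemma 8 still applies. The number of facilities needed becomes $m_0q^\Delta=n^{O(K^3\ln K)}$. This is quasi-polynomial in Theorem 2, and polynomial for fixed $\varepsilon$ in Theorem 3.

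Our results concern the worst case, and the constants are very large. They are consistent with the good performance of the 3-client inequalities on several benchmark sets in [18]. They do not cover branching, or relaxations whose constraints depend on the whole objective function.

Two questions remain open. The first is whether Theorems 2 and 3 hold over their full range of sizes when $m=n$. The second is to find the exact second-order term in the trade-off.
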